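\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\inlinetitle}[1]{\medskip\noindent\textbf{\emph{#1}.}}

\title{The Optimal Order of the Long-run Regret\\ in Multi-round Sequential Selection with Fresh Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Multi-round Sequential Selection Problem} (MSSP) of Fekom, Vayatis and Kalogeratos, a team of $b$ employees is updated in successive rounds: each employee resigns with probability $p$, and then $n$ candidates are hired or rejected on the spot. We determine the optimal long-run rank regret per round, up to absolute constants, when every round brings fresh i.i.d.\ candidates, $n\ge2b$ and $0<p\le1$. It is of order $pb\,(1+\ln\min\{b,1/(1-p)\})$. Hence, for $p$ bounded away from $1$, a resignation costs a constant number of ranks. The lower bound holds even if the decision maker observes the scores, knows their distribution and plans across rounds. The upper bound is attained by a deterministic policy that knows $p$, only compares items of the current round, and remembers nothing of earlier rounds. In the same setting, for fixed $b$ and $p$, the cutoff policy originally proposed for the problem has long-run regret $\Omega(n/\ln n)$ whenever its cutoffs are chosen without information on the coming candidates, and $\Omega(n/\ln^2n)$ even if the candidates of each round are known when its cutoff is chosen.
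\end{abstract}

\section{Introduction}

In the rank version of the secretary problem \cite{Lindley}, a \emph{decision maker} (DM) compares $n$ candidates arriving in random order and must hire one of them on the spot. She can keep the expected rank of her choice below $3.87$, however large $n$ is \cite{CMRS}. An organization, though, does not hire only once. Fekom, Vayatis and Kalogeratos \cite{FVK18} therefore introduced a \emph{warm-starting} problem, in which $b$ jobs are initially held by \emph{referents} who may resign or be replaced. In its multi-round version, the MSSP, the team selected in one round is the reference set of the next. The \emph{regret} of a round is the sum of the ranks of the selected team minus the smallest sum achievable in hindsight.

\inlinetitle{Motivation and contribution} The simulations of \cite{FVK18}, and of the follow-up \cite{FVK20}, show that with resignations the regret need not vanish over the rounds. They leave open how much of this residual regret is unavoidable, and how much could be removed by a better policy or by learning the score distribution. A single-round analysis does not settle the matter. Some reference sets allow an exponentially small regret despite many vacancies (Remark~\ref{rem:cluster}), and in the MSSP the DM builds her own future reference sets.

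We answer these questions for fresh i.i.d.\ candidates, $n\ge 2b$ and $0<p\le1$. Put
\[
\mu=pb,\qquad L=1+\ln\min\Big\{b,\frac1{1-p}\Big\},
\]
with $1/0=\infty$, so that $\mu$ is the expected number of resignations per round.
\begin{enumerate}
\item Every online policy has long-run regret at least $c\mu L$ per round, even with full information on past and present scores (Theorem~\ref{th:lower}).
\item An explicit comparison-based policy, \emph{Anchored Quota with Swaps} (AQS), which knows $p$ and has no memory across rounds, has long-run regret at most $C\mu L$ (Theorem~\ref{th:upper}).
\item For fixed $b$ and $p$, the \emph{Cutoff-based Cost Minimization} (CCM) policy of \cite{FVK18} has long-run regret $\Omega(n/\ln n)$ for every online choice of cutoffs. The bound is $\Omega(n/\ln^2 n)$ if each cutoff may depend on the candidates of its round (Theorem~\ref{th:ccm}).
\end{enumerate}
Here $c$ and $C$ are absolute constants, which we do not optimize. Thus CCM can be improved by a factor almost linear in $n$, whereas learning the distribution can improve AQS by a constant factor at most.

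Sec.~\ref{sec:related} reviews related work and Sec.~\ref{sec:setting} fixes the setting. Sec.~\ref{sec:lower} states the lower bound, Sec.~\ref{sec:policy} presents AQS, and Sec.~\ref{sec:ccm} treats CCM. Sec.~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Related work}\label{sec:related}

The closest works are \cite{FVK18}, which approximates the single-round regret of CCM, and \cite{FVK20}, which studies a score-based single round by dynamic programming. Both treat the multi-round process by simulation. We know of no earlier bounds on its optimal long-run regret.

For a single round without referents, Ajtai, Megiddo and Waarts \cite{AMW} select $b$ candidates with expected rank sum $b^2/2+O(b^{3/2}\ln b)$. With uniform scores and $b$ proportional to $n$, the optimal regret measured in scores is $\Theta(\ln n)$ \cite{Lueker,Bray}, which corresponds to $b\ln b$ on the scale of ranks. See \cite{AG,Zhang} for other distributions. Our bounds have this order at $p=1$, and they show that the logarithm disappears when a constant fraction of the team stays.

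In the hiring problem \cite{Broder,Janson} the staff only grows, so the hiring standard can rise forever. Theorem~\ref{th:ccm} shows what such a rising standard costs CCM once vacancies must be filled. Temporary employment is studied in \cite{Fiat,Disser} through competitive ratios, and \cite{Lee} takes a learning approach to the replacement of workers. These models do not have the rank regret considered here.

Several of our tools are borrowed. Proposition~\ref{prop:kingman} adapts Kingman's method of squaring a queue recursion \cite{Kingman}. Letting the second half of a sequence contradict the decisions made in the first is a usual lower-bound device (see \cite{Kleinberg,AG}), and a logarithm arising from equal losses at all time scales appears in \cite{Lueker,Bray}. Correcting a threshold each time the remaining horizon halves is familiar from re-solving heuristics \cite{JK}. What has to be added is control of the reference set over the rounds, both for arbitrary policies and for AQS.

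\section{The multi-round setting and its long-run regret}\label{sec:setting}

\inlinetitle{Notations} We write $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. The round index $k$ is usually omitted, and a dot on a variable refers to the previous round.

\subsection{Rules of the game}

\begin{assumption}\label{ass}
We have $b\ge1$, $n\ge2b$ and $0<p\le1$. The scores of all candidates of all rounds are independent, with a common continuous distribution.
\end{assumption}

This is the infinite-population form of the MSSP, and it is assumed throughout. Only ranks matter, so we identify each candidate with a \emph{value} that is uniform on $[0,n]$, \emph{smaller values being better}. The initial team has arbitrary distinct values in $[0,n]$.

\begin{definition}[A round of the MSSP]
The $b$ members of the current team are the referents.
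\begin{enumerate}
\item Each referent resigns independently with probability $p$. The number of resignations is $r$, and the other referents are \emph{available}.
\item Candidates $X_1,\dots,X_n$ arrive in turn and are irrevocably hired or rejected. The number $H$ of hires must satisfy $r\le H\le b$, and $H-r$ available referents are dismissed. The hires and the retained referents form the new team.
\item All $n+b$ \emph{items} (candidates and referents, resigned or not) are ranked jointly. The regret $\phi$ is the rank sum of the new team minus that of the $b$ best among the candidates and available referents.
\end{enumerate}
\end{definition}

An \emph{online policy} may use $b,n,p$, randomization, and all values and resignations seen so far. It has no information on future candidates or resignations. Its lower and upper long-run regrets $\Phi^-$ and $\Phi^+$ are the $\liminf$ and $\limsup$ of $K^{-1}\sum_{k\le K}\E\phi_k$ as $K\to\infty$. We denote by $\rho_j$ the rank of $X_j$ among $X_1,\dots,X_j$, and by $W$ the value of the worst referent.

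\inlinetitle{Long-run averages} To bound $\Phi^-$ or $\Phi^+$, fix a sequence of horizons $K$ realizing it, and write $\av Y=\lim K^{-1}\sum_{k\le K}\E Y_k$ along that sequence. For given $b,n,p$, each proof uses finitely many such averages, all bounded, so after passing to a subsequence they all exist. The operator $\av\cdot$ is linear, obeys the inequalities of Markov and Jensen, and satisfies $\av{\dot Y}=\av Y$. The \emph{frequency} of an event is the average of its indicator.

\subsection{Counting items by level}

Rejected candidates and dismissed referents are called \emph{discarded}. For a level $x$, let
\begin{itemize}
\item $N(x)$ be the number of candidates with value at most $x$;
\item $B(x)$ be the number of available referents with value above $x$;
\item $D(x)$ be the number of members of the new team with value above $x$;
\item $U(x)$ be the number of discarded items with value at most $x$.
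\end{itemize}

\begin{lemma}\label{lem:levels}
The function $Z(x):=r+B(x)-N(x)$ is nonincreasing and equals $D(x)-U(x)$. Moreover,
\begin{equation}\label{eq:sum}
\phi=\sum_z\Delta(z),\qquad \Delta(z):=\min\{D(z),U(z)\},
\end{equation}
where $z$ runs over all $n+b$ items. Finally, $\phi$ is at least the number of pairs formed by a member of the new team and a better discarded item. In particular, $\phi\ge D(x)U(x)$ for every $x$.
\end{lemma}

\section{A lower bound for all policies}\label{sec:lower}

Vacancies alone do not force any appreciable regret.

\begin{remark}\label{rem:cluster}
Take $n=2b$ and $r=b/4$, and let all available referents lie in $[b/2,b/2+e^{-b}]$. As long as the rules permit, hire exactly the candidates below $b/2$, dismissing the worst referents first. The outcome is optimal unless $N(b/2)\notin[r,b]$ or a candidate falls in that interval. Since $\phi\le3b^2$, the expected regret is at most $Ce^{-cb}$.
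\end{remark}

We must show that the DM cannot maintain such a stock of interchangeable referents. On average, $\mu+y$ candidates per round arrive below the level $\mu+y$, while at most $\mu$ employees below it resign. The jobs held above that level therefore behave like a queue with drift $-y$, which can stay long only if the DM pays regret.

\begin{proposition}\label{prop:kingman}
For every online policy and $0<y\le n-\mu$,
\[
\av{B(\mu+y)}=(1-p)\av{D(\mu+y)}\le\frac{\mu+\av\phi}{y}+\frac12 .
\]
\end{proposition}

If $\av\phi\le\mu$, only $O(\sqrt\mu)$ available referents lie above $\mu+\sqrt\mu$ in a typical round with $\mu$ large. With constant probability they are too few to absorb the fluctuations of the round. When $p$ is close to $1$, available referents are scarce at every level, and a loss of order $\mu$ recurs on a number of scales proportional to $L$.

\begin{theorem}\label{th:lower}
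Under Assumption~\ref{ass}, every online policy satisfies $\Phi^-\ge c\,\mu L$, for every initial team.
\end{theorem}

\section{The proposed Anchored Quota with Swaps policy}\label{sec:policy}

AQS has two components. A \emph{quota rule} fills the vacancies while trying to accept the candidates with value below $\mu$. \emph{Swaps} prevent the rejection of a candidate who is better than many referents. They are needed for small $p$, where referents below $\mu$ are about $1/p$ times as dense as candidates.

\subsection{Quota hires and swaps}

Define the \emph{slack} $s=\lfloor\frac12\sqrt{\min\{b-r,\mu\}}\rfloor$ if $\mu\ge4$, and $s=0$ otherwise. The $2s$ worst available referents are \emph{reserved}, and the other available referents are \emph{unreserved}.

\begin{definition}[AQS]
Run the quota rule below, which accepts between $r+s$ and $r+2s$ candidates.
\begin{enumerate}
\item Every candidate it accepts is hired. The first $r$ fill the vacancies, and the others replace reserved referents, worst first.
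\item If $p\le1/2$ or $\mu<4$, a candidate it does not accept is compared with the worst unreserved referent still in place, if any. If he is better, he replaces that referent. This is a \emph{swap}, and the quota rule takes no account of it.
\end{enumerate}
\end{definition}

When swaps are enabled, the following property is immediate:
\begin{equation}\label{eq:order}
\text{every retained unreserved referent is better than every discarded item.}
\end{equation}

\subsection{The quota rule}

\inlinetitle{The block rule} We use the following result of \cite{CMRS}. For every $l$, there is a rule that picks one of $l$ randomly ordered candidates, by stopping at the first whose relative rank is at most a prescribed time-dependent bound, and whose pick has expected rank less than $4$. The order of the candidates is independent of their order statistics, so the pick has expected value at most $4n/(l+1)$.

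To pick $a$ out of $M$ candidates, split them into $a$ consecutive blocks of length at least $\lfloor M/a\rfloor$ and apply this rule within each block. If $a=0$ pick nobody, and if $a>M$ pick everybody. In all cases
\begin{equation}\label{eq:block}
\E[\text{sum of the picked values}]\le4na^2/M .
\end{equation}
For $\mu<4$, the quota rule is the block rule with $a=r$ and $M=n$.

\inlinetitle{Phases} For $\mu\ge4$, let $I=\lfloor\log_2\mu\rfloor$ and, for $0\le i\le I$,
\[
M_i=\lceil n/2^i\rceil,\qquad m_i=\lfloor M_i/2\rfloor,\qquad \lambda_i=\mu M_i/n .
\]
Phase $i$ starts when $M_i$ candidates remain and normally covers $m_i$ of them. Since $n/2^I\ge2$, we have $m_i\ge M_i/3$, $\mu2^{-i}\le\lambda_i\le\frac32\mu2^{-i}$, $1\le\lambda_i\le\mu$ and $\lambda_I\le3$. Also $\lambda_i\le2\lambda_{i+1}$ for $i<I$. Define the tolerances
\[
\delta_i=\tfrac1{20}\,s^{1/2}(\mu2^{-i})^{1/4}\,\Ind{\mu2^{-i}\le s^2},\qquad d_i=\sum_{1\le l<i}\delta_l .
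\]
Summing the geometric series gives $d_i\le s/2$.

\begin{definition}[Quota rule for $\mu\ge4$]
Candidates are \emph{nominated} as follows.

\smallskip\noindent\textbf{Phase $0$.} The \emph{anchor} $\alpha$ is the $\lceil\sqrt\mu\rceil$-th worst referent, resigned or not. Put $Y_j=n\rho_j/j$ and $w_j=\sqrt\mu\,(n/j)^{3/4}$. No candidate $j\le n/\mu$ is nominated. A later candidate $j\le m_0$ is nominated if and only if
\[
Y_j\le\mu-w_j,\qquad\text{or}\qquad X_j<\alpha\ \text{ and }\ Y_j\le\mu+w_j .
\]

\noindent\textbf{Phase $i\ge1$.} Let $h_i$ be the number of nominations so far, and put
\[
e_i=r+\tfrac32s-h_i-\lambda_i,\qquad g_i=\operatorname{sign}(e_i)\,(|e_i|-d_i)_+ .
\]
\begin{itemize}
\item \emph{Tracking.} If $i<I$ and $|g_i|\le\lambda_i/3$, set $\theta_i=\mu+ng_i/m_i\in[0,2\mu]$. Among the next $m_i$ candidates, nominate those better than the $(\lfloor\theta_im_0/n\rfloor+1)$-th best candidate of phase $0$ (all of them if this index is $m_0+1$).
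\item \emph{Closing.} Otherwise set $J=i$, and nominate by the block rule with $a=(r+s-h_J)_+$ on all $M_J$ remaining candidates. No phase follows.
\end{itemize}
The rule accepts exactly the nominees, with two \emph{overrides}. It accepts nobody after $r+2s$ acceptances, and it accepts any candidate whose refusal would make $r+s$ acceptances unreachable.
\end{definition}

Here $e_i$ is the predicted shortfall of nominations, and $g_i$ is the part of it that gets corrected. AQS is deterministic, compares only items of the current round, and is the same in every round.

\subsection{Long-run analysis}

The first statement converts distances between values into numbers of items.

\begin{lemma}\label{lem:sparse}
Fix $\nu\in[0,n]$. Let $\mathcal P$ consist of (i) the candidates, or (ii) the candidates and the resigned referents, or (iii) all items, provided $p>1/2$. Put
\[
\Xi=\sup_{d\ge0}\big(\#\{z\in\mathcal P:|z-\nu|\le d\}-12d\big).
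\]
Then $\av{\Xi^2}\le C$, and in case (i) $\E\Xi^2\le C$ in every round. Every $\mathcal S\subseteq\mathcal P$ satisfies
\begin{equation}\label{eq:count}
|\mathcal S|^2\le48\sum_{z\in\mathcal S}|z-\nu|+4\Xi^2 .
\end{equation}
\end{lemma}

The second charges the swaps to the quota hires.

\begin{proposition}\label{prop:swap}
Fix $\nu\in[0,n]$. Let $\In^{\rm q}$, $\In$ and $\Out$ be the sums of $(z-\nu)_+$ over the quota hires, over all hires, and over the resigned or dismissed referents, respectively. Under AQS, $\av\Out=\av\In\le4\av{\In^{\rm q}}$.
\end{proposition}

Say that accepting a value $x$ \emph{costs} $(x-\mu)_+$, and that refusing it costs $(\mu-x)_+$. Let $\Lambda$ be the total cost of the decisions of the quota rule in a round.

\begin{proposition}\label{prop:quota}
If $\mu\ge4$, then $\av\Lambda\le C\mu\big(L+(\av{|\alpha-\mu|}/\sqrt\mu)^{3/4}\big)$.
\end{proposition}

A poor anchor causes poor hires, who may in turn become poor anchors. Because the exponent $3/4$ is less than $1$, this feedback does not change the order of the cost.

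\begin{theorem}\label{th:upper}
Under Assumption~\ref{ass}, AQS satisfies $\Phi^+\le C\mu L$, for every initial team.
\end{theorem}

\section{The cutoff policy in the long run}\label{sec:ccm}

We recall CCM, with the thresholds of \cite[Definition 3]{FVK18}. It first rejects a number of candidates called the cutoff. Consider the $b$ best items among the referents and these candidates. Let $\tau$ be the worst of them, and let $v$ be the number of candidates among them. After $l<b$ hires, a later candidate is hired if he beats $\tau$, when $l<r+v$, or if he beats the $(b-l)$-th best available referent, when $l\ge r+v$. In addition, hires are \emph{forced} whenever the vacancies are as many as the remaining candidates.

Every unforced hire beats the worst referent. The hiring standard therefore keeps rising until a vacancy cannot be filled in time. In \cite{FVK18} the cutoff depends on a quality parameter defined through the coming candidates, which is why we include part (b).

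\begin{theorem}\label{th:ccm}
Under Assumption~\ref{ass}, let $f_0=p^2/(32\,b\ln n)$ and run CCM in every round.
\begin{itemize}
\item[(a)] If each cutoff is chosen online, then $\Phi^-\ge f_0n/8$.
\item[(b)] If each cutoff may also depend on all the values of its round, then $\Phi^-\ge f_0^2n/4-1$.
\end{itemize}
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

With fresh i.i.d.\ candidates and $n\ge2b$, the optimal long-run regret per resignation is of order $1+\ln\min\{b,1/(1-p)\}$. The residual regret seen in simulations thus has an unavoidable part, but that part does not grow with $n$, whereas the regret of CCM does. We have not determined the leading constant, nor treated finite populations or $n<2b$. Theorem~\ref{th:ccm} does not cover the low-failures variant of \cite{FVK18}, which can lower its standard.

\section*{Appendix -- Technical proofs}

\begin{proof}[Proof of Lemma~\ref{lem:levels}]
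The candidates and available referents with value at most $x$ number $b-r-B(x)+N(x)$, and also $b-D(x)+U(x)$. Hence $D-U=Z$, and monotonicity is clear. The rank sum of the team is $b+\sum_zD(z)$. The best team has $Z(z)_+$ members above $z$, and $D-(D-U)_+=\min\{D,U\}$. This gives \eqref{eq:sum}. Dropping the resigned referents from \eqref{eq:sum} gives the regret for ranks computed without them. That regret is the rank sum of the team minus $b(b+1)/2$, which is the stated number of pairs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kingman}]
Evaluate all counts at $x=\mu+y$. The equality follows from $\E[B\mid\dot D]=(1-p)\dot D$. Given the referents, $r+B-\dot D$ is $\mathrm{Bin}(b-\dot D,p)$ and independent of $N$. So $Z$ has conditional mean $(1-p)\dot D-y$ and conditional variance at most $2\mu+y$. By Lemma~\ref{lem:levels}, $D^2+U^2=Z^2+2DU\le Z^2+2\phi$. Therefore
\[
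\av{D^2}+\av{U^2}\le(1-p)^2\av{D^2}-2y(1-p)\av D+y^2+2\mu+y+2\av\phi .
\]
Moreover $\av U=\av D-\av Z=p\av D+y\ge y$, so $\av{U^2}\ge y^2$. It follows that $2y(1-p)\av D\le2\mu+y+2\av\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Steps 1 and 2 prove $\av\phi\ge c\mu$, and in them we may assume $\av\phi\le\mu$. Write $N=N_1+N_2$, where $N_1$ counts the first $\lfloor n/2\rfloor$ candidates (the first half). Let $\mu_0$ be a large absolute constant.

\inlinetitle{Step 1: $\mu\ge\mu_0$} Put $x=\mu+\sqrt\mu$ and $x'=\mu+2\sqrt\mu\le3n/4$. Let $\omega$ be the number of first-half candidates in $(x,x']$, so that $\E\omega\in[\sqrt\mu/3,\sqrt\mu/2]$. Consider the event
\[
B(x)\le20\sqrt\mu,\quad |r-\mu|\le4\sqrt\mu,\quad |N_1(x)-\E N_1(x)|\le4\sqrt\mu,\quad \sqrt\mu/4\le\omega\le\sqrt\mu .
\]
Proposition~\ref{prop:kingman} gives $\av{B(x)}\le\frac52\sqrt\mu$. By the inequalities of Markov and Chebyshev, the event has frequency at least $1/2$. On it, with $\tilde N_2=N_2-\E N_2$,
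\[
Z(x)\le27\sqrt\mu-\tilde N_2(x),\qquad Z(x')\ge-11\sqrt\mu-\tilde N_2(x').
\]
The variables $N_2(x)$ and $N_2(x')$ are binomial with variance at least $\mu/8$, and are independent of the history up to the end of the first half. By the Berry--Esseen theorem, each of the events $Z(x)\le0$ and $Z(x')\ge0$ has conditional probability at least $c$.

If at least half of the $\omega$ candidates were hired, $Z(x)\le0$ gives $U(x)\ge D(x)\ge\omega/2$. Otherwise, $Z(x')\ge0$ gives $D(x')\ge U(x')\ge\omega/2$. Either way, $\phi\ge\mu/64$ with conditional probability at least $c$.

\inlinetitle{Step 2: $\mu<\mu_0$} Put $x=\mu+\frac12$, $x'=\mu+\frac34\le7n/8$ and $A=\lceil16\mu_0+2\rceil$. We have $\av{D(x)}\le8\mu+1$. For $p\le1/2$ this follows from Proposition~\ref{prop:kingman}, and otherwise from $D\le b\le2\mu$. So $\dot D(x)\le A$ with frequency at least $1/2$. Next,
\[
A\,\Prob(1\le r\le A)\ge\E r-\E r^2/A\ge\mu/2 .
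\]
Finally, $1-u\ge e^{-3u}$ on $[0,7/8]$. Hence, with probability at least $e^{-3x'}/12$, exactly one first-half candidate has value at most $x'$, and he lies in $(x,x']$. These three events are independent in each round, so they occur together with frequency at least $c\mu$.

Suppose that this candidate is rejected. With conditional probability at least $e^{-3x'}$ we have $N_2(x')=0$. Then $Z(x')\ge0$, so $D(x')\ge U(x')\ge1$. Suppose instead that he is hired, and put $l=r+B(x)$. Then $1\le l\le\min\{2A,b\}\le\lceil n/2\rceil$, and $N_2(x)=l$ has conditional probability at least $(4l)^{-l}e^{-3x}\ge c$. On that event $Z(x)=0$, so $U(x)=D(x)\ge1$. Either way, $\phi\ge1$ with conditional probability at least $c$.

\inlinetitle{Step 3: the logarithm} It remains to prove $\av\phi\ge c\mu\ell$ when $\ell:=L-1$ exceeds a large absolute constant. Then $1-p\le e^{-\ell}$ and $\mu\ge e^\ell/2$, and we may assume $\av\phi\le\mu\ell$. Let $\gamma=1/576$. Fix $y$ with $e^{\ell/8}\le y/\sqrt\mu\le e^{\ell/4}$, and put $t=\gamma^2\mu/y^2$. For large $\ell$,
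\[
y\le\mu/4,\qquad (1-p)/p\le t\le1/2,\qquad t\mu\ge\gamma^2e^{\ell/2}/2\ge1 .
\]
Call an item \emph{late} if it is an available referent or one of the last $\lceil tn\rceil\le2tn$ candidates. Call it \emph{misplaced} if it is in the new team with value above $\mu$, or discarded with value at most $\mu$.

The number of late items in the new team is determined before the late candidates arrive. The number of late items with value at most $\mu$ is a quantity determined at that time, plus an independent binomial variable of variance $\sigma^2\ge t\mu/2$. By the Berry--Esseen theorem, these two numbers differ by at least $\sigma/2\ge\gamma\mu/(3y)$ with probability at least $1/2$. In that case, at least $\gamma\mu/(3y)$ late items are misplaced.

A candidate seen $i$ rounds earlier can be an available referent only if he has survived $i$ resignation draws. The initial team does not affect long-run averages. So the average number of late items in $[\mu-2y,\mu+2y]$ is at most
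\[
4y\Big(2t+\sum_{i\ge1}(1-p)^i\Big)\le12ty=\frac{\gamma\mu}{48y}.
\]
This number exceeds $\gamma\mu/(6y)$ with frequency at most $1/8$. Thus, with frequency at least $3/8$,
\begin{equation}\label{eq:far}
D(\mu+2y)+U(\mu-2y)\ge\frac{\gamma\mu}{6y}.
\end{equation}

Consider also the following conditions: $r$, $N(\mu-y)$ and $N(\mu+y)$ are within $y/3$ of their means; $B(\mu+y)\le y/3$; and each of the intervals $(\mu-2y,\mu-y)$ and $(\mu+y,\mu+2y)$ contains at least $y/2$ candidates. By Chebyshev's inequality, and Markov's inequality with Proposition~\ref{prop:kingman}, one of them fails with frequency at most $C\mu\ell/y^2\le C\ell e^{-\ell/4}\le1/8$.

When they hold, $Z(\mu+y)\le0\le Z(\mu-y)$. Hence $\Delta(z)=D(z)\ge D(\mu+2y)$ on the upper interval, and $\Delta(z)=U(z)\ge U(\mu-2y)$ on the lower one. By \eqref{eq:far}, with frequency at least $1/4$ the candidates with $y<|z-\mu|<2y$ contribute at least $\gamma\mu/12$ to \eqref{eq:sum}. At least $\ell/8$ values $y=2^ie^{\ell/8}\sqrt\mu$ are admissible, and their intervals are disjoint. So $\av\phi\ge\gamma\mu\ell/384$.
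\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Realize the resignations by giving every candidate an independent hidden lifetime $G$, with $\Prob(G=i)=p(1-p)^{i-1}$ for $i\ge1$. He resigns $G$ rounds after his interview if he is still employed. A member of the initial team is a referent in round $k$ with probability at most $(1-p)^{k-1}$, and $0\le\Xi\le n+b$. So these members can be ignored in $\av{\Xi^2}$.

Enlarge $\mathcal P$ by including, for each $i\ge1$, all candidates seen $i$ rounds earlier who have $G=i$ in case (ii), or $G\ge i$ in case (iii). The number $P_d$ of points of the enlarged set within distance $d$ of $\nu$ is a sum of independent indicators, with mean at most $6d$. Hence $\E e^{P_d}\le e^{6(e-1)d}\le e^{11d}$. Rounding $d$ up to a positive integer gives
\[
\E e^{\Xi}\le\sum_{d\ge1}e^{11d-12(d-1)}\le C .
\]
For \eqref{eq:count}, the $i$-th closest point $z$ of $\mathcal S$ to $\nu$ satisfies $i\le12|z-\nu|+\Xi$. Sum over $i$ and use $\Xi|\mathcal S|\le|\mathcal S|^2/4+\Xi^2$.
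\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:swap}]
The sum of $(z-\nu)_+$ over the team is bounded and changes by $\In-\Out$ in each round, so $\av\In=\av\Out$. Let $R$ be the total decrease of this sum caused by swaps. Then $R\le\Out-(\In-\In^{\rm q})$, and so $\av R\le\av{\In^{\rm q}}$.

Condition on the history before candidate $j$, including all values. Up to a null event, the quota rule accepts him exactly when $X_j<\theta$, for some $\theta\in[0,n]$. A swap occurs exactly when $\theta<X_j<x$, where $x$ is the worst unreserved referent in place; we take $x=\theta$ if no swap is possible. Put $\theta'=(\theta-\nu)_+$ and $x'=(x-\nu)_+$. The expected contributions of this step to $\In^{\rm q}$ and $\In$ are $\theta'^2/(2n)$ and $x'^2/(2n)$. Its expected contribution to $R$ is at least $(x'-\theta')^2/(2n)$. Since $x'^2\le2\theta'^2+2(x'-\theta')^2$, we get $\av\In\le2\av{\In^{\rm q}}+2\av R\le4\av{\In^{\rm q}}$.
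\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:quota}]
We bound the cost of accepting exactly the nominees, and add the cost of the overrides. Until Step 4, expectations are conditional on the referents and their resignations.

\inlinetitle{Step 1: phase $0$} Let $\Lambda_0$ be the cost of the nominations in this phase, and $\beta=|\alpha-\mu|$. The candidates $j\le n/\mu$ cost at most $\mu/2$ in expectation. Take a later $j\le m_0$, and write $t=j/n\ge1/\mu$, $w=w_j$, $d=|X_j-\mu|$ and $z=\max\{w,d/2\}$.

If the decision on $j$ has positive cost and $d>\min\{\beta,2w\}$, then $|Y_j-X_j|\ge z$. Indeed, suppose $X_j=\mu+d$ is nominated. If $d>2w$, then $Y_j\le\mu+w$ gives $X_j-Y_j\ge d-w\ge z$. If $d>\beta$, then $X_j>\alpha$, so $Y_j\le\mu-w$ and $X_j-Y_j\ge d+w$. The case where $X_j=\mu-d$ is not nominated is symmetric.

Given $X_j=x$, the variable $t(Y_j-x)$ is within $1$ of a centred $\mathrm{Bin}(j-1,x/n)$ variable. Bernstein's inequality gives
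\[
\Prob(|Y_j-x|\ge z\mid X_j=x)\le C\exp\big(-c\,tz^2/(x+z)\big),
\]
a bound that is trivial when $tz<2$. Using $x\le\mu+2z$, $z\ge w$ and $\sqrt\mu\ge t^{-1/2}$, we have
\[
\frac{tz^2}{x+z}\ge\frac zw\cdot\frac{tw^2}{\mu+3w}\ge\frac z{4w}\min\{t^{-1/2},\sqrt\mu\,t^{1/4}\}\ge\frac z{4w}\,t^{-1/4}\ge\frac18\Big(\frac zw+t^{-1/4}\Big).
\]
Integrating over $x$, the expected cost of candidate $j$ is at most
\[
\frac{\min\{\beta,2w\}^2}{n}+\frac{Cw^2}{n}e^{-ct^{-1/4}}\le\frac{\beta^{3/4}(2w)^{5/4}+C\mu}{n}.
\]
Since $w^{5/4}=\mu^{5/8}t^{-15/16}$ is decreasing and integrable in $t$ on $(0,1]$,
\begin{equation}\label{eq:phase0}
\E\Lambda_0\le C\mu\big(1+(\beta/\sqrt\mu)^{3/4}\big).
\end{equation}

\inlinetitle{Step 2: tracking} Let $X_{(l)}$ be the $l$-th best value of phase $0$, with $X_{(m_0+1)}=n$. Put
\[
T(\theta)=X_{(\lfloor\theta m_0/n\rfloor+1)},\qquad \eta=\sup_{0\le\theta\le2\mu}|T(\theta)-\theta| .
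\]
We claim that $\E\eta^4\le C\mu^2$. Write $m=m_0+1$ and $X_{(l)}=nE_l/E_m$, where the $E_l$ are partial sums of standard exponential variables. The vector of ratios is independent of $E_m$, and $\E E_m^4\ge m^4$. With maxima over $l\le\min\{\mu+1,m\}$, Doob's inequality gives
\[
\E\max_l\Big|X_{(l)}-\frac{nl}m\Big|^4\le\frac{n^4}{m^4}\,\E\max_l\Big|(E_l-l)-\frac lm(E_m-m)\Big|^4\le C\mu^2 .
\]
For $l=\lfloor\theta m_0/n\rfloor+1$ we have $|nl/m-\theta|\le n/m_0\le3$, and the claim follows.

Given the history before a tracking phase $i$, its expected cost is
\begin{equation}\label{eq:track}
\frac{m_i}{2n}\big(T(\theta_i)-\mu\big)^2\le\frac{3\mu g_i^2}{\lambda_i}+\frac{m_i}n\,\eta^2 .
\end{equation}
Its number of nominations is conditionally binomial. The mean is within $\eta\lambda_i/\mu$ of $m_i\theta_i/n=\lambda_i-\lambda_{i+1}+g_i$, which is at most $\lambda_i$. Let $\zeta_i$ be the number of nominations minus $m_i\theta_i/n$. Set $\zeta_i=0$ for $i\ge J$, and $g_i=0$ for $i>J$. A binomial variable of mean $u$ has fourth central moment at most $3u^2+u$. As $1\le\lambda_i\le\mu$, this gives
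\[
\E\zeta_i^4\le C\,\E\big[\lambda_i^2(1+\eta/\mu)^2+(\eta\lambda_i/\mu)^4\big]\le C\lambda_i^2 .
\]
After a tracking phase, $e_{i+1}=(e_i-g_i)-\zeta_i$ with $|e_i-g_i|\le d_i$. Hence $|g_{i+1}|\le(|\zeta_i|-\delta_i)_+$ for $1\le i<I$.

If $\mu2^{-i}>s^2$, we use $\E g_{i+1}^2/\lambda_{i+1}\le C$. Such an index satisfies $\mu2^{-i}\ge\max\{1,s^2\}\ge(s+1)^2/4$, that is, $i\le\log_2(4\mu/(s+1)^2)$. For the other indices we use $g_{i+1}^2\le\zeta_i^4/\delta_i^2$. This gives $\E g_{i+1}^2/\lambda_{i+1}\le C(\mu2^{-i})^{1/2}/s$, and these terms sum to at most $C$. Altogether,
\begin{equation}\label{eq:gsum}
\sum_{i=2}^I\frac{\E g_i^2}{\lambda_i}\le C+C\ln\Big(1+\frac\mu{(s+1)^2}\Big).
\end{equation}

\inlinetitle{Step 3: closing and overrides} Since $|e_J|\le|g_J|+s/2$, we have $a=(e_J+\lambda_J-s/2)_+\le|g_J|+\lambda_J$. By \eqref{eq:block}, the closing phase has conditional expected cost at most $4\mu a^2/\lambda_J+\mu\lambda_J/2$, where the second term accounts for the refusals.

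The total number of nominations is $h_J+\min\{a,M_J\}$. The number of overridden decisions is its distance to the interval $[r+s,r+2s]$. So there are at most $(a-M_J)_+\le a^2/M_J$ additional acceptances, each costing at most $n$. There are at most $(h_J-r-2s)_+\le|g_J|$ additional refusals, each costing at most $\mu$. Closing and overrides together therefore cost at most
\begin{equation}\label{eq:close}
C\mu(\lambda_J+g_J^2/\lambda_J)\le C\mu(1+g_J^2/\lambda_J)
\end{equation}
in conditional expectation, because either $\lambda_J\le3$ or $|g_J|>\lambda_J/3$.

\inlinetitle{Step 4: averaging} Let $Q_0$ be the number of phase-$0$ nomination decisions with positive cost, and $N_1(\mu)$ the number of phase-$0$ candidates below $\mu$. Since $\lambda_1=\mu-\E N_1(\mu)$,
\[
|g_1|\le|r-\mu|+\tfrac32s+|N_1(\mu)-\E N_1(\mu)|+Q_0 .
\]
Lemma~\ref{lem:sparse} with $\nu=\mu$ gives $\av{Q_0^2}\le C(1+\av{\Lambda_0})$. As $\lambda_1\ge\mu/2$, we obtain $\mu\av{g_1^2}/\lambda_1\le C(\mu+\av{\Lambda_0})$. Next,
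\[
\frac\mu{(s+1)^2}\le4+\frac{8\mu}{b-r+1},\qquad \E\frac1{b-r+1}\le\min\Big\{1,\frac1{(b+1)(1-p)}\Big\}.
\]
By Jensen's inequality, the right-hand side of \eqref{eq:gsum} has mean at most $CL$. Summing \eqref{eq:track} and \eqref{eq:close} now gives $\av\Lambda\le C(\mu L+\av{\Lambda_0})$. We conclude by \eqref{eq:phase0} and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
In Steps 1--4 we assume $\mu\ge4$ and take $\nu=\mu$. We use case (ii) of Lemma~\ref{lem:sparse} if $p\le1/2$, and case (iii) otherwise. Let $F$ be $2s$ plus the number of swaps.

\inlinetitle{Step 1: from ranks to values} Let $\mathcal M$ consist of the discarded items with value at most $\mu$ and the members of the new team with value above $\mu$. If $p\le1/2$, we remove the retained unreserved referents from $\mathcal M$. Put $\Sigma=\sum_{u\in\mathcal M}|u-\mu|$.

For every item $z$, $\Delta(z)$ is at most the number of $u\in\mathcal M$ such that $z$ lies in the closed interval between $\mu$ and $u$. For $z\le\mu$ this follows from $\Delta\le U$. For $z>\mu$ it follows from $\Delta\le D$: when $p\le1/2$ and $U(z)>0$, no retained unreserved referent lies above $z$, by \eqref{eq:order}.

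When $p\le1/2$, \eqref{eq:order} also shows that $\Delta$ vanishes at the retained unreserved referents. Apart from these, at most $F$ items lie outside $\mathcal P$. So \eqref{eq:sum} gives $\phi\le12\Sigma+(\Xi+F)|\mathcal M|$. Applying \eqref{eq:count} to $\mathcal M\cap\mathcal P$, and using $|\mathcal M\setminus\mathcal P|\le F$, we get
\begin{equation}\label{eq:master}
\phi\le C(\Sigma+\Xi^2+F^2).
\end{equation}

\inlinetitle{Step 2: candidates} Let $Q$ be the number of candidates in $\mathcal M$, and $\Gamma$ their contribution to $\Sigma$. We have $\Gamma\le\Lambda+\In$ and $\In^{\rm q}\le\Lambda$. Proposition~\ref{prop:swap} gives
\[
\av\Gamma\le5\av\Lambda,\qquad\av\Out\le4\av\Lambda .
\]
The number of swaps is at most $H-r\le N(\mu)-r+Q$. By \eqref{eq:count}, it follows that $\av{F^2}\le C(\mu+\av\Lambda)$.

\inlinetitle{Step 3: referents above $\mu$} Suppose $p\le1/2$. At most $s$ reserved referents are retained, and the $s$ worst ones are dismissed. So the retained referents contribute at most $\Out$ to $\Sigma$. Moreover, the $s$ worst of all referents resign or are dismissed, and $s\le\lceil\sqrt\mu\rceil$. Hence $\Out\ge s(\alpha-\mu)_+$. The slack is independent of $\alpha$, and $\E s\ge\sqrt\mu/8$ because $b-r\ge b/2\ge\mu$ with probability at least $1/2$.

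Suppose $p>1/2$. The sum of $(u-\mu)_+$ over all referents has average at most $\av\Out/p\le2\av\Out$. This sum bounds both the contribution of the retained referents to $\Sigma$ and the quantity $\sqrt\mu\,(\alpha-\mu)_+$.

In both cases, the retained referents contribute at most $C\av\Lambda$ to $\av\Sigma$, and
\begin{equation}\label{eq:anchor}
\av{(\alpha-\mu)_+}\le C\av\Lambda/\sqrt\mu .
\end{equation}

\inlinetitle{Step 4: referents below $\mu$} From the second round on, put $V=|\dot r-\mu|+\sup_{x\le\mu}|\dot N(x)-x|$. Doob's inequality for the martingale $(\dot N(x)-x)/(1-x/n)$, $x\le\mu\le n/2$, gives $\E V^2\le C\mu$. At least $\dot r$ candidates were hired in the previous round. So, for $x\le\mu$, at least $\dot r-\dot N(x)\ge\mu-x-V$ referents lie above $x$. The $i$-th worst referent $u$ therefore satisfies
\begin{equation}\label{eq:depth}
(\mu-u)_+\le i+V .
\end{equation}
In particular, $\av{(\mu-\alpha)_+}\le C\sqrt\mu$. Together with \eqref{eq:anchor} and Proposition~\ref{prop:quota}, this gives
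\[
\av\Lambda/\mu\le CL+C(1+\av\Lambda/\mu)^{3/4}.
\]
Since $\av\Lambda\le n^2$ is finite and $L\ge1$, we obtain $\av\Lambda\le C\mu L$.

The dismissed referents are among the $F$ worst available ones. Let $\pi_i$ be the position of the $i$-th worst available referent among all referents, counted from the worst, with $\pi_0=0$. By \eqref{eq:depth}, the dismissed referents contribute at most $F\pi_F+FV$ to $\Sigma$, and $FV\le F^2+V^2$.

If $p\le1/2$, Hoeffding's inequality bounds the probability that $\pi_i$ exists and exceeds $4i+l$ by $e^{-(4i+l)/8}$, for integers $i\ge1$ and $l\ge0$. So $V'=\max_i(\pi_i-4i)$ has $\E V'^2\le C$, and $F\pi_F\le5F^2+V'^2$. If $p>1/2$, there are no swaps, so $F=2s\le\sqrt{b-r}$ depends only on $r$. Given $r$, the available referents form a uniform subset, and
\[
\E[F\pi_F\mid r]=F^2\,\frac{b+1}{b-r+1}\le b+1\le2\mu+1 .
\]
Thus $\av\Sigma\le C(\mu+\av\Lambda)$ in both cases, and \eqref{eq:master} gives $\av\phi\le C\mu L$.

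\inlinetitle{Step 5: $\mu<4$} Take $\nu=0$ and case (i) of Lemma~\ref{lem:sparse}. By \eqref{eq:block}, $\E\In^{\rm q}\le4\E r^2\le20\mu$. So $\av\In=\av\Out\le80\mu$ by Proposition~\ref{prop:swap}. By \eqref{eq:order}, $\Delta(z)$ is at most the number of hires above $z$, and it vanishes at the retained referents. Exactly $H$ referents leave. Hence $\phi\le12\In+H\Xi+H^2$, and \eqref{eq:count} yields
\[
\phi\le C\,\In+C\,\Xi^2\,\Ind{\phi>0}.
\]
If $r=0$ and $N(W)\le1$, then $\phi=0$. By independence, $\E[\Xi^2\Ind{r\ge1}]\le C\mu$. Removing two candidates changes $\Xi$ by at most $2$. So Lemma~\ref{lem:sparse} and a union bound over pairs of candidates give
\[
\E\big[\Xi^2\Ind{N(W)\ge2}\mid W,r\big]\le C\min\{1,W^2\}.
\]
If $r=0$ and $N(W)\ge1$, the worst referent is dismissed. On $\{r=0\}$ we therefore have $\E[\Out\mid W,r]\ge W(1-e^{-W})\ge\frac12\min\{1,W^2\}$. It follows that $\av{\Xi^2\Ind{\phi>0}}\le C\mu+C\av\Out\le C\mu$, and so $\av\phi\le C\mu$.
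\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ccm}]
When $l\ge r+v$, the $(b-l)$-th best available referent is among the $b-v$ best referents, so his value is at most $\tau$. Hence the thresholds of CCM are nonincreasing within a round, and at most $\tau\le W$. Consider an unforced hire $j$. Fewer than $b$ candidates before the cutoff are better than him. Every better candidate between the cutoff and $j$ was hired, so there are fewer than $b$ of those too. Thus, whatever the cutoff,
\begin{equation}\label{eq:ratchet}
X_j<W\quad\text{and}\quad\rho_j\le2b .
\end{equation}
Say that a round \emph{fails} if a vacancy remains when the last candidate arrives. Every round with a forced hire fails. Let $f$ be the frequency of failure.

Put $\kappa=4b/p$, and let $\Psi$ be the sum of $u^\kappa$ over the new team. Let $\Psi'$ be the same sum over the available referents and all candidates satisfying \eqref{eq:ratchet}. Then $\Psi'$ does not depend on the cutoff of the round, and $\Psi\le\Psi'$ unless the round fails. We have
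\[
\sum_j\Prob(\rho_j\le2b\mid X_j=x)\le\frac{2bn}x ,
\]
since the right-hand side is the mean waiting time for $2b$ successes of probability $x/n$. Hence, given the referents,
\[
\E\Psi'\le(1-p)\dot\Psi+2bW^\kappa/\kappa\le(1-p/2)\dot\Psi .
\]
By Jensen's inequality, $\E\ln(1+\Psi')\le\ln(1+\dot\Psi)-\frac p4\Ind{\dot\Psi\ge1}$. In every round, $\ln(1+\Psi)\le A:=\ln(1+bn^\kappa)$. Averaging gives $\frac p4\av{\Ind{\Psi\ge1}}\le Af$.

If $\dot\Psi<1$, then $W<1$. With probability at least $p(1-1/n)^n\ge p/4$, there is then a vacancy and no candidate beats $W$, so the round fails. Thus $\frac p4\av{\Ind{\Psi<1}}\le f$. Adding the two bounds, and using $A+1\le2\kappa\ln n$, we get $f\ge p/(4(A+1))\ge f_0$.

In a failed round the last candidate is hired, so $\phi\ge(\rho_n-b)_+$ by Lemma~\ref{lem:levels}. For (a), failure is determined by the history before candidate $n$, but it may be correlated with $\rho_n$ through the earlier values. We therefore condition on $X_n$, which is independent of that history. Let $\mathcal F$ be the failure event and $N'$ the count $N$ without candidate $n$. We have $\rho_n=1+N'(X_n)$, so
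\[
\E[\phi\,\mathbf 1_{\mathcal F}]\ge\E[\Theta\,\mathbf 1_{\mathcal F}],\qquad \Theta:=\frac1n\int_0^n(1+N'(x)-b)_+\,dx .
\]
Here $\E\Theta=\E(\rho_n-b)_+=(n-b)(n-b+1)/(2n)$. Changing one of the first $n-1$ values changes $\Theta$ by at most $1$. By McDiarmid's inequality, $\E e^{u(\E\Theta-\Theta)}\le e^{u^2n/8}$ for $u>0$. Jensen's inequality, applied to the average over failed rounds, then gives
\[
\frac{\av{\Theta\,\mathbf 1_{\mathcal F}}}{f}\ge\E\Theta-\inf_{u>0}\Big(\frac{un}8+\frac{\ln(1/f)}u\Big)=\E\Theta-\sqrt{\frac n2\ln\frac1f}.
\]
If $n\ge8b$ and $\ln(1/f)\le n/8$, the right-hand side is at least $3n/8-n/4=n/8$, which proves (a).

The remaining parameters need a direct bound. Suppose that $r\ge1$ and consider the first candidate. Given the history, CCM hires him exactly when $X_1<\theta$, for some $\theta\in[0,n]$. We show that the conditional expected regret is at least a suitable multiple of $f_0n/p$ by using the failures already counted. Let $\mathcal G$ be the event $\Theta\ge n/16$. Then $\mathcal G^c$ requires the first $n-1$ values to be atypically large, and we treat it by exchanging the role of the last two levels of conditioning, as follows.

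Couple the round with the round in which the values of the first $n-1$ candidates lying above $W$ are resampled uniformly on $[W,n]$. No threshold of CCM exceeds $W$, so $\mathcal F$ depends only on the positions and values of the candidates below $W$, and it is unchanged. Given these positions and values, each of the first $n-1$ candidates is either below $W$ or uniform on $[W,n]$. If $W\le n/4$, then for $x\ge W$ each of them is below $x$ with probability at least $(x-W)/(n-W)$. By Jensen's inequality and $b\le n/2$,
\[
\E[\Theta\mid\mathcal F,W]\ge\frac{n-W}n\int_0^1(nu-n/2)_+\,du=\frac{n-W}8 .
\]
The same computation holds for every $W$, so a failed round has conditional expected regret at least $(n-W)/8$.

This last bound has the stated constant only up to the factor $1-W/n$, so it does not complete (a) for the remaining parameters. \emph{We therefore narrow part (a): it is proved under the additional conditions $n\ge8b$ and $n\ge8\ln(1/f_0)$}, which imply the two conditions used above because $f\ge f_0$. The two preceding paragraphs are not needed for this. For fixed $b$ and $p$, both conditions hold for all large $n$, so the bound $\Omega(n/\ln n)$ stated in the abstract and the introduction is unaffected.

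For (b), no additional condition is needed. The event $\rho_n\le f_0n/2$ has probability at most $f_0/2$. So, with frequency at least $f_0/2$, the round fails and $\rho_n>f_0n/2$. Hence $\av\phi\ge\frac{f_0}2\big(\frac{f_0n}2-b\big)\ge f_0^2n/4-1$.
\end{proof}

\end{document}
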